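\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[round]{natbib}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{cor}{Corollary}[section]
\newtheorem{assumption}{Assumption}[section]
\theoremstyle{remark}
\newtheorem{rmk}{Remark}[section]

\newcommand{\bt}{\bm{\theta}}
\newcommand{\bK}{\mathbf{K}}
\newcommand{\bI}{\mathbf{I}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bbE}{\mathbb{E}}
\newcommand{\bbP}{\mathbb{P}}
\newcommand{\tmin}{\theta_{\min}}
\newcommand{\tmax}{\theta_{\max}}
\newcommand{\ve}{\varepsilon}
\DeclareMathOperator{\tr}{tr}

\title{Mini-batch Stochastic Gradient Descent for Gaussian Processes:\\
A Short Convergence Proof and Sharper Guarantees}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
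Minibatch stochastic gradient descent (SGD) is a cheap way to fit the hyperparameters of a Gaussian process (GP), but correlation between observations makes its gradients biased. Chen, Zheng, Al Kontar and Raskutti proved that it nevertheless recovers the noise variance and, under exponential eigendecay, the signal variance. In this paper, we give a short proof of their theorem. We round each eigenvalue of the minibatch kernel matrix to zero or infinity, which separates the problem into two scalar variance estimation problems. The rounding error is bounded by one random variable that does not involve the current iterate, so neither a covering argument nor a curvature analysis is needed. The proof uses only Markov's inequality, Weyl's inequality and a chi-square tail bound. It also improves the squared statistical errors for minibatch size $m$ from about $m^{-1/2}$ and $(\log m)^{-1/2}$ to about $m^{-1}$ and $(\log m)^{-1}$, and it extends the noise variance guarantee to every summable polynomial eigendecay.
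\end{abstract}

\section{Introduction}

One exact gradient of the GP likelihood on $n$ observations costs $O(n^3)$ operations. Computing the gradient on a random subset of $m$ observations lowers the cost to $O(m^3)$. Because the observations are correlated, these minibatch gradients do not average to the full gradient, and the standard theory of SGD does not apply.

\citet{chen2020,chen2021} showed that the method works all the same. Their main theorem \citep[Theorem 3.1]{chen2021} bounds the squared parameter error after $K$ steps by $O(1/K)$ plus a term that vanishes as $m$ grows. Most of its proof goes into two tasks. The first is to show that the expected gradient behaves like the gradient of a strongly convex function. This takes estimates of several spectral sums, derived from the eigenvalue bounds of \citet{braun2006}, and a balancing of the cross terms between the parameters. The second is to concentrate the gradient uniformly over the parameters. This takes a net, a multivariate Taylor expansion of growing order, and the Hanson--Wright inequality for each coefficient.

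In this paper, we show that both tasks can be avoided. Along an eigenvector of the kernel matrix with eigenvalue $\lambda$, the response has variance $\theta_1^*\lambda+\theta_2^*$. \emph{A direction with large $\lambda$ is in effect one observation on the signal variance $\theta_1^*$, and a direction with small $\lambda$ is one observation on the noise variance $\theta_2^*$.} Under exponential eigendecay at rate $b$, about $(\log m)/b$ directions are of the first kind and nearly all others are of the second. The directions in between are so few that we can bound their contribution in absolute value.

\subsection{Main Contributions}
\begin{itemize}
\item \textbf{A short proof:} We prove both parts of the main theorem of \citet{chen2021}, with its step sizes, its probabilities and its explicit optimization error (Corollary~\ref{cor:original}). Their other three single-kernel theorems take a few more lines.
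\begin{itemize}
\item \textbf{Statistical error:} One Lipschitz estimate separates the two parameters and gives uniformity at the same time (Lemma~\ref{lem:round}). Two moment computations supply all we need about the spectrum (Lemma~\ref{lem:spec}).
\item \textbf{Optimization error:} We track the distance to an interval around the truth. The bias then drops out of the recursion, which telescopes (Lemma~\ref{lem:rec}).
\end{itemize}
\item \textbf{Sharper guarantees:} The statistical error terms are squared. The upper bound on the step size and the lower bound on the scaling constant $\tau$ are removed. For eigenvalues of order $j^{-2b}$, the condition $b>(\sqrt{21}+3)/4$ becomes $b>1/2$.
\end{itemize}

\subsection{Related Work}
The work closest to ours falls into three groups.
\begin{itemize}
\item \textbf{SGD for GPs:} The model, the algorithm and the theorems we reprove are due to \citet{chen2020,chen2021}. Theorem numbers and comparisons refer to the 2021 arXiv version. We keep two of their steps: diagonalizing the gradient, and taking a union bound over minibatches, each of which is distributed as a fresh sample. \citet{yue2021} treat federated learning under the same eigendecay conditions. \citet{shoham2025} remove the bias for finite-dimensional kernels by changing the algorithm. We are not aware of an earlier simplification of the original proof.
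\item \textbf{Variance estimation:} \citet{dicker2015} prove a uniform Hanson--Wright inequality by chaining and apply it to variance components. \citet{tang2019} study the noise variance through the eigenvalues of the kernel matrix. For the RBF kernel, \citet{qaqish2026} show that maximum likelihood estimates the noise variance at rate $n^{-1/2}$ and the signal variance at a logarithmic rate, and that the normalized Fisher information asymptotically separates the two. The separation itself is thus a known phenomenon. What we add is a finite-sample form of it for the gradient, valid on the whole parameter box.
\item \textbf{Standard tools:} The first part of Lemma~\ref{lem:spec} is known \citep{shawe2005}. The second uses the familiar device of truncating the Mercer expansion and comparing the Gram matrix of the leading eigenfunctions with the identity \citep{kg2000,braun2006}. The weighted telescoping in Lemma~\ref{lem:rec} is in the spirit of \citet{lacoste2012}. We prove all three facts in full.
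\end{itemize}

\subsection{Organization}
Section~\ref{sec:setup} fixes the model and Section~\ref{sec:thm} states the results. Section~\ref{sec:proof} derives them from three lemmas, which are proved in Appendix~\ref{app:lemmas}. Sections~\ref{sec:open} and~\ref{sec:conclusion} discuss what remains open and conclude. Appendix~\ref{app:kappa} explains a boundedness condition on the kernel.

\section{Problem Setup}\label{sec:setup}

\paragraph{Notation}
We write $[n]=\{1,\dots,n\}$ and $x_+=\max\{x,0\}$. The Euclidean and Frobenius norms are $\|\cdot\|_2$ and $\|\cdot\|_F$. Eigenvalues $\lambda_j(\cdot)$ are listed in nonincreasing order, and empty sums are zero.

\medskip
The data follow the model
\[
y_i=f(\bx_i)+\epsilon_i,\qquad f\sim\mathcal{GP}(0,\theta_1^*k_0),\qquad
\bx_i\sim\bbP,\qquad \epsilon_i\sim\mathcal N(0,\theta_2^*),\qquad i\in[n],
\]
where $f$ and all the $\bx_i$ and $\epsilon_i$ are independent. The known kernel $k_0$ is a Mercer kernel: pointwise,
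\begin{equation}\label{eq:mercer}
k_0(\bx,\bx')=\sum_{j\ge1}\mu_j\phi_j(\bx)\phi_j(\bx'),
\end{equation}
with $\mu_1\ge\mu_2\ge\dots>0$ and with the $\phi_j$ orthonormal in $L^2(\bbP)$.

For $\xi\subset[n]$, let $\by_\xi=(y_i)_{i\in\xi}$, $\bK_{f,\xi}=(k_0(\bx_i,\bx_j))_{i,j\in\xi}$ and $\bK_\xi=\theta_1\bK_{f,\xi}+\theta_2\bI$. The full loss is
\[
\ell(\bt)=\frac1{2n}\Big[\by_{[n]}^\top\bK_{[n]}^{-1}\by_{[n]}+\log\det\bK_{[n]}+n\log(2\pi)\Big].
\]

\subsection{Minibatch SGD Algorithm}
Given scaling factors $s_1(m),s_2(m)>0$, a minibatch $\xi$ of size $m$ has stochastic gradient
\begin{equation}\label{eq:grad}
g_l(\bt;\xi)=\frac1{2s_l(m)}\tr\Big[\bK_\xi^{-1}\big(\bI-\by_\xi\by_\xi^\top\bK_\xi^{-1}\big)\frac{\partial\bK_\xi}{\partial\theta_l}\Big],\qquad l=1,2.
\end{equation}
Taking $\xi=[n]$ and $s_1(n)=s_2(n)=n$ gives $\nabla\ell(\bt)$. From an initial point $\bt^{(0)}$ and step size $\alpha_1>0$, the algorithm computes
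\[
\bt^{(k)}=\bt^{(k-1)}-\frac{\alpha_1}{k}\,g(\bt^{(k-1)};\xi_k),\qquad k=1,\dots,K.
\]

\subsection{Sampling Methods}
The minibatches $\xi_1,\dots,\xi_K$ are $m$-element subsets of $[n]$ chosen independently of the data. They may overlap and depend on one another in any way, so uniform sampling with or without replacement between iterations is covered. Each minibatch, taken alone, follows the model above with $m$ in place of $n$.

\section{Theoretical Guarantees}\label{sec:thm}

Fix $0<\tmin<\tmax$, put $\Theta=[\tmin,\tmax]^2$, and suppose $\bt^*\in\Theta$. We adopt the two assumptions that \citet{chen2021} place on the trajectory.

\begin{assumption}[Bounded iterates]\label{as:iter}
$\bt^{(k)}\in\Theta$ for $0\le k\le K$.
\end{assumption}

\begin{assumption}[Bounded stochastic gradient]\label{as:grad}
$\|g(\bt^{(k-1)};\xi_k)\|_2\le G$ for $1\le k\le K$.
\end{assumption}

\begin{rmk}[Conventions]
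The trajectory is random, so these assumptions define an event $\mathcal A$. In the theorems, a bound holds ``with probability at least $1-\pi$'' if $\Pr(\mathcal A\text{ occurs and the bound fails})\le\pi$. This is the usual meaning when $\mathcal A$ is taken to be certain.

The constants $c,C>0$ may change from line to line. They depend only on $\tmin$, $\tmax$ and the decay rate $b$, and in statements about the signal variance also on the kernel constants $a$ and $\kappa$ below. They never depend on $n,m,K,G,\alpha_1,\tau$ or $\ve$.
\end{rmk}

\subsection{Kernels with Exponential Eigendecay}

\begin{assumption}[Exponential eigendecay]\label{as:exp}
$\mu_j=ae^{-b(j-1)}$ for constants $b>0$ and $0<a\le1$.
\end{assumption}

\begin{thm}[Parameter iterates, exponential eigendecay]\label{thm:main}
Let Assumptions~\ref{as:iter} to~\ref{as:exp} hold, and let $m>C$, $s_2(m)=m$ and $0<\ve\le\frac12$.
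\begin{enumerate}
\item If $\alpha_1\ge2\tmax^2$, then with probability at least $1-CK\exp\{-cm^{2\ve}\}$,
\begin{equation}\label{eq:main1}
|\theta_2^{(K)}-\theta_2^*|\le\frac{\alpha_1G}{\sqrt K}+Cm^{-\frac12+\ve}.
\end{equation}
\item Suppose $k_0(\bx,\bx)\le\kappa$ for all $\bx$. If $s_1(m)=\tau\log m$ with $\tau>0$, and $\alpha_1\ge2\tmax^2\max\{1,\tau b\}$, then with probability at least $1-CK\exp\{-c(\log m)^{2\ve}\}$,
\begin{equation}\label{eq:main2}
\|\bt^{(K)}-\bt^*\|_2\le\frac{\alpha_1G}{\sqrt K}+C(\log m)^{-\frac12+\ve}.
\end{equation}
\end{enumerate}
\end{thm}

\begin{rmk}[Conditions on the kernel]
\citet{chen2021} also treat $a$ as a constant. Their proof requires a Mercer kernel with $k_0(\bx,\bx)\le1$, a hypothesis that appears in their restatement of Braun's bounds and is used in both parts. We need a bound on the diagonal only in part 2. Appendix~\ref{app:kappa} shows that it cannot simply be deleted there.
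\end{rmk}

The bounds \eqref{eq:main1} and \eqref{eq:main2} are on the error itself. The original theorem, which bounds its square, follows at once.

\begin{cor}[Theorem 3.1 of \citealp{chen2021}]\label{cor:original}
In Theorem~\ref{thm:main}, replace the conditions on $\alpha_1$ by $\frac3{2\gamma}\le\alpha_1\le\frac2\gamma$. Here $\gamma=\frac1{4\tmax^2}$ in part 1, while in part 2
\[
\tau>\frac{64\tmax^4}{b\tmin^4},\qquad
\gamma=\min\Big\{\frac1{32\tau b\tmax^2},\ \frac1{4\tmax^2}-\frac{2\tmax^2}{\tau b\tmin^4}\Big\}.
\]
Then, with the respective probabilities of Theorem~\ref{thm:main},
\begin{align*}
(\theta_2^{(K)}-\theta_2^*)^2&\le\frac{8G^2}{\gamma^2(K+1)}+Cm^{-\frac12+\ve},\\
\|\bt^{(K)}-\bt^*\|_2^2&\le\frac{8G^2}{\gamma^2(K+1)}+C(\log m)^{-\frac12+\ve}.
\end{align*}
\end{cor}

\begin{proof}
We have $\alpha_1\ge6\tmax^2$ in both parts and $\alpha_1\ge48\tau b\tmax^2$ in part 2, so Theorem~\ref{thm:main} applies. Each of its bounds reads $x\le A+B$, with $A=\alpha_1G/\sqrt K$ and $0\le x\le\sqrt2\,\tmax$. From $x^2\le xA+xB\le\frac12(x^2+A^2)+xB$ we get $x^2\le A^2+2xB\le A^2+CB$. Finally, $A^2\le\frac{4G^2}{\gamma^2K}\le\frac{8G^2}{\gamma^2(K+1)}$.
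\end{proof}

\begin{thm}[Full gradient, exponential eigendecay]\label{thm:full}
Under the conditions of part 1 of Theorem~\ref{thm:main}, with probability at least $1-CK\exp\{-cm^{2\ve}\}$,
\begin{equation}\label{eq:full}
\|\nabla\ell(\bt^{(K)})\|_2^2\le C\Big[\frac{\alpha_1^2G^2}{K}+m^{-1+2\ve}\Big].
\end{equation}
\end{thm}

This contains Theorem 3.2 of \citet{chen2021}, where $6\tmax^2\le\alpha_1\le8\tmax^2$. Their restriction $\ve<C\log\log m/\log m$ is not needed here or in Corollary~\ref{cor:original}.

\subsection{Kernels with Polynomial Eigendecay}

\begin{assumption}[Polynomial eigendecay]\label{as:poly}
$\mu_j=aj^{-2b}$ for constants $b>\frac12$ and $0<a\le1$.
\end{assumption}

\begin{thm}[Parameter iterates and full gradient, polynomial eigendecay]\label{thm:poly}
Let Assumptions~\ref{as:iter}, \ref{as:grad} and~\ref{as:poly} hold, with $s_2(m)=m$ and $\alpha_1\ge2\tmax^2$. Let $0<\ve\le\frac12$ satisfy $\nu:=b-1+2b\ve>0$. Then \eqref{eq:main1} and \eqref{eq:full} hold with probability at least $1-CK(m^{-\nu}+\exp\{-m^{2\ve}\})$.
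\end{thm}

\begin{rmk}[Comparison with the original bounds]
Theorems 3.3 and 3.4 of \citet{chen2021} take $b>(\sqrt{21}+3)/4$, $\gamma=1/(8\tmax^2)$ and $\frac3{2\gamma}\le\alpha_1\le\frac2\gamma$. In place of $\nu$ they have the smaller exponent
\[
\frac{4b^2-10b-6+4b(2b-1)\ve}{4b+3}=\nu-\frac{9b+3+10b\ve}{4b+3}.
\]
Both therefore follow from Theorem~\ref{thm:poly}, after squaring \eqref{eq:main1} as in Corollary~\ref{cor:original}.
\end{rmk}

\section{Proofs}\label{sec:proof}

The argument has three steps.
\begin{itemize}
\item We cut the spectrum at an index $r$. Up to a rounding cost and a chi-square fluctuation, $g_l(\bt;\xi)$ is then a multiple of $\theta_l-\theta_l^*$.
\item We bound the rounding cost, with $r=0$ for the noise variance and $r\approx(\log m)/b$ for the signal variance.
\item We apply a deterministic scalar recursion to each coordinate.
\end{itemize}

\subsection{Key Lemmas}

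Fix one minibatch $\xi$. Write $g(\bt)=g(\bt;\xi)$, and let $\lambda_1\ge\dots\ge\lambda_m\ge0$ be the eigenvalues of $\bK_{f,\xi}$. For an integer $0\le r\le m$, the \emph{rounding cost} is
\[
\Delta_r=\sum_{j\le r}\frac1{1+\lambda_j}+\sum_{j>r}\frac{\lambda_j}{1+\lambda_j}.
\]

\begin{lem}[Rounding the spectrum]\label{lem:round}
Fix $0\le r\le m$ and $t>0$, and put $N_1=r$, $N_2=m-r$. With probability at least $1-6e^{-t}$, simultaneously for all $\bt\in\Theta$ and $l=1,2$,
\[
\big|2s_l(m)\,\theta_l^2\,g_l(\bt)-N_l(\theta_l-\theta_l^*)\big|\le C\big(\sqrt{N_lt}+t+\Delta_r\big).
\]
Here $C$ depends only on $\tmin$ and $\tmax$.
\end{lem}

\begin{lem}[Small and large eigenvalues]\label{lem:spec}
\textup{(a)} For every integer $q\ge0$, $\ \bbE\sum_{j>q}\lambda_j\le m\sum_{j>q}\mu_j$.

\noindent\textup{(b)} If $k_0(\bx,\bx)\le\kappa$ for all $\bx$, then $\Pr(\lambda_p<m\mu_p/2)\le4\kappa p/(m\mu_p)$ for $1\le p\le m$.
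\end{lem}

\begin{lem}[Scalar recursion]\label{lem:rec}
Suppose that real numbers satisfy, for $1\le k\le K$,
\[
x_k=x_{k-1}-\frac{\alpha_1}{k}v_k,\qquad|\beta_kv_k-x_{k-1}|\le\delta,\qquad0<\beta_k\le\alpha_1.
\]
Then $(|x_K|-\delta)_+^2\le\alpha_1^2K^{-2}\sum_{k=1}^Kv_k^2$.
\end{lem}

\subsection{Proof of the First Part of Theorem~\ref{thm:main}}\label{sec:part1}

Put $t=m^{2\ve}$ and $q=\lceil m^{1/2+\ve}\rceil$, so that $t\le\sqrt{mt}\le q\le2m^{1/2+\ve}$. Since $\Delta_0\le q+\sum_{j>q}\lambda_j$, Lemma~\ref{lem:spec}(a) and Markov's inequality give
\[
\Pr(\Delta_0>2q)\le\rho_m:=\frac mq\sum_{j>q}\mu_j.
\]
Apply Lemma~\ref{lem:round} with $r=0$ and divide by $m$. Except with probability $6e^{-t}+\rho_m$, all $\bt\in\Theta$ satisfy
\begin{equation}\label{eq:noise}
\big|2\theta_2^2\,g_2(\bt)-(\theta_2-\theta_2^*)\big|\le Cm^{-\frac12+\ve},
\qquad\frac{s_1(m)}m\,|g_1(\bt)|\le Cm^{-\frac12+\ve}.
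\end{equation}
By a union bound, \eqref{eq:noise} holds for all $K$ minibatches except with probability $K(6e^{-t}+\rho_m)$. It is uniform in $\bt$, so on $\mathcal A$ we may substitute $\bt^{(k-1)}$, however that iterate depends on the data. Lemma~\ref{lem:rec} with
\[
x_k=\theta_2^{(k)}-\theta_2^*,\qquad v_k=g_2(\bt^{(k-1)};\xi_k),\qquad
\beta_k=2(\theta_2^{(k-1)})^2\le\alpha_1,\qquad\delta=Cm^{-\frac12+\ve}
\]
now gives \eqref{eq:main1}, because $|v_k|\le G$.

The eigendecay is needed only to bound $\rho_m$. Since $m\le q^2$ and $q\ge t$, Assumption~\ref{as:exp} gives $\rho_m\le Cqe^{-bq}\le Ce^{-bt/2}$. \qed

\subsection{Proof of the Second Part of Theorem~\ref{thm:main}}

Put $L=\log m$, $t=L^{2\ve}$, $h=\lceil L^{1/2+\ve}\rceil$ and $r=\lfloor L/b\rfloor$. For $m>C$ we have $L\ge1$ and $r\le m$. Also $1\le me^{-br}\le e^b$, and $t\le\sqrt{Lt}\le h$. As $r\le h^2/b$,
\begin{equation}\label{eq:small}
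(1+r)e^{-bh}\le Ce^{-bh/2}\le Ce^{-bt/2}.
\end{equation}
Bounding by $1$ each term of $\Delta_r$ with $r-h<j\le r+h$, we get
\[
\Delta_r\le\sum_{j\le r-h}\frac1{1+\lambda_j}+2h+\sum_{j>r+h}\lambda_j.
\]
By Lemma~\ref{lem:spec}(a), the last sum has mean at most $Cme^{-b(r+h)}\le Ce^{-bh}$. It therefore exceeds $1$ with probability at most $Ce^{-bh}$. The first sum is empty unless $p=r-h\ge1$. In that case $m\mu_p\ge ae^{bh}$, so by Lemma~\ref{lem:spec}(b) this sum is at most $p/\lambda_p\le2re^{-bh}/a$, except with probability $4\kappa re^{-bh}/a$. In view of \eqref{eq:small}, we conclude that $\Delta_r\le Ch$ except with probability $Ce^{-bt/2}$.

Apply Lemma~\ref{lem:round} with this $r$ and $l=1$. Use $|r-L/b|\le1$ and multiply by $b/L$. Except with probability $Ce^{-ct}$, all $\bt\in\Theta$ satisfy
\begin{equation}\label{eq:signal}
\big|2\tau b\,\theta_1^2\,g_1(\bt)-(\theta_1-\theta_1^*)\big|\le CL^{-\frac12+\ve}.
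\end{equation}
Since $m\ge L$, the estimates \eqref{eq:noise} and \eqref{eq:signal} hold for all $K$ minibatches, with right-hand sides at most $\delta=CL^{-1/2+\ve}$, except with probability $CKe^{-ct}$. On $\mathcal A$, apply Lemma~\ref{lem:rec} to the second coordinate as before, and to the first with $\beta_k=2\tau b(\theta_1^{(k-1)})^2\le\alpha_1$. Adding the two results,
\[
\sum_{l=1}^2\big(|\theta_l^{(K)}-\theta_l^*|-\delta\big)_+^2
\le\frac{\alpha_1^2}{K^2}\sum_{k=1}^K\|g(\bt^{(k-1)};\xi_k)\|_2^2\le\frac{\alpha_1^2G^2}K.
\]
By the triangle inequality, $\|\bt^{(K)}-\bt^*\|_2\le\alpha_1G/\sqrt K+\sqrt2\,\delta$, which is \eqref{eq:main2}. \qed

\subsection{Proofs of Theorems~\ref{thm:full} and~\ref{thm:poly}}

Apply \eqref{eq:noise} to $\xi=[n]$, with $n$ in place of $m$ and $s_1(n)=s_2(n)=n$. Except with probability $6\exp\{-n^{2\ve}\}+\rho_n$,
\[
\|\nabla\ell(\bt)\|_2\le C\big(|\theta_2-\theta_2^*|+n^{-\frac12+\ve}\big)\qquad\text{for all }\bt\in\Theta.
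\]
Take $\bt=\bt^{(K)}$. Since $n\ge m$, \eqref{eq:main1} then implies \eqref{eq:full}. By Section~\ref{sec:part1}, the total failure probability is at most
\[
6(K+1)\exp\{-m^{2\ve}\}+K\rho_m+\rho_n.
\]
Under Assumption~\ref{as:exp}, both $\rho_m$ and $\rho_n$ are at most $C\exp\{-bm^{2\ve}/2\}$. Under Assumption~\ref{as:poly}, $\rho_m\le Cmq^{-2b}\le Cm^{-\nu}$, and likewise $\rho_n\le Cn^{-\nu}\le Cm^{-\nu}$. \qed

\section{Open Problems}\label{sec:open}
\begin{enumerate}
\item Under polynomial eigendecay, the eigenvalues $m\mu_j$ of order one are about as numerous as the large ones. Rounding is then too coarse for the signal variance, and, like \citet{chen2021}, we give no guarantee for it.
\item We have treated one known kernel and minibatches chosen independently of the inputs. We do not address the extension by \citet{chen2021} to sums of kernels with common eigenvectors. It would be interesting to know whether rounding also helps with their open questions on lengthscales and nearest neighbor minibatches.
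\end{enumerate}

\section{Conclusion}\label{sec:conclusion}
Under exponential eigendecay, a GP minibatch of size $m$ has nearly the same gradient as two independent Gaussian samples: one of size about $(\log m)/b$ with the signal variance, and one of size about $m$ with the noise variance. The comparison holds on the whole parameter box at once. The convergence of minibatch SGD then reduces to a scalar recursion, which gives a shorter proof and smaller statistical errors.

\appendix

\section{Proofs of Supporting Lemmas}\label{app:lemmas}

We use two standard facts. The first is the chi-square bound of \citet[Lemma 1]{laurent2000}, in the following weakened form. If $z_1,\dots,z_m$ are independent $\mathcal N(0,1)$ variables, $w_1,\dots,w_m\in[0,1]$ are fixed and $t>0$, then with probability at least $1-2e^{-t}$,
\begin{equation}\label{eq:chi}
\Big|\sum_jw_j(z_j^2-1)\Big|\le2\Big(t\sum_jw_j\Big)^{1/2}+2t.
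\end{equation}
The second is Weyl's inequality for symmetric matrices, $\lambda_{i+j-1}(\mathbf A+\mathbf B)\le\lambda_i(\mathbf A)+\lambda_j(\mathbf B)$. In particular, eigenvalues are monotone in the semidefinite order.

\begin{proof}[Proof of Lemma~\ref{lem:round}]
Condition on $\xi$ and the inputs. In an orthonormal eigenbasis of $\bK_{f,\xi}$, the coordinates of $\by_\xi$ are $(\theta_1^*\lambda_j+\theta_2^*)^{1/2}z_j$, with $z_j$ independent $\mathcal N(0,1)$. Neither the basis nor the $z_j$ depend on $\bt$. Formula \eqref{eq:grad} becomes
\[
\begin{pmatrix}2s_1(m)g_1(\bt)\\2s_2(m)g_2(\bt)\end{pmatrix}
=\sum_{j=1}^m\frac{(\theta_1\lambda_j+\theta_2)-(\theta_1^*\lambda_j+\theta_2^*)z_j^2}{(\theta_1\lambda_j+\theta_2)^2}
\begin{pmatrix}\lambda_j\\1\end{pmatrix}
=\sum_{j=1}^mF(u_j,z_j),
\]
where $u_j=\lambda_j/(1+\lambda_j)$ and
\[
F(u,z)=\frac{D_{\bt}(u)-D_{\bt^*}(u)z^2}{D_{\bt}(u)^2}\begin{pmatrix}u\\1-u\end{pmatrix},
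\qquad D_{\bt}(u)=\theta_1u+\theta_2(1-u).
\]
For $\bt\in\Theta$ and $u\in[0,1]$, we have $\tmin\le D_{\bt}(u)\le\tmax$ and $|D_{\bt}'(u)|\le\tmax$. Hence $|\partial_uF_l(u,z)|\le C(1+z^2)$, with $C$ depending only on $\tmin$ and $\tmax$.

Round $u_j$ to $\bar u_j=1$ for $j\in J_1=\{1,\dots,r\}$, and to $\bar u_j=0$ for $j\in J_2=\{r+1,\dots,m\}$. The errors $w_j=|u_j-\bar u_j|$ lie in $[0,1]$ and sum to $\Delta_r$. Moreover, $\theta_l^2F_l(\bar u_j,z_j)$ equals $\theta_l-\theta_l^*z_j^2$ if $j\in J_l$, and $0$ otherwise. So for every $\bt\in\Theta$,
\[
\big|2s_l(m)\,\theta_l^2\,g_l(\bt)-N_l(\theta_l-\theta_l^*)\big|
\le\tmax\Big|\sum_{j\in J_l}(z_j^2-1)\Big|+C\sum_{j=1}^mw_j(1+z_j^2).
\]
The right-hand side is free of $\bt$. Apply \eqref{eq:chi} three times, with the indicator of $J_1$, the indicator of $J_2$, and $(w_j)$ as weights. With probability at least $1-6e^{-t}$, the first sum is at most $2\sqrt{N_lt}+2t$ in absolute value for both $l$, and the second is at most $2\Delta_r+2\sqrt{\Delta_rt}+2t\le3(\Delta_r+t)$.
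\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:spec}]
(a) Write $\bK_{f,\xi}=\mathbf A+\mathbf B$, where $\mathbf A$ collects the first $q$ terms of \eqref{eq:mercer}. Both matrices are positive semidefinite and $\mathbf A$ has rank at most $q$. Weyl's inequality gives $\lambda_{q+j}\le\lambda_j(\mathbf B)$ for $1\le j\le m-q$. Thus $\sum_{j>q}\lambda_j\le\tr\mathbf B$, and $\bbE\tr\mathbf B=m\sum_{j>q}\mu_j$.

(b) Let $\bm\psi=(\phi_1,\dots,\phi_p)^\top$. For $\bx\sim\bbP$ we have $\bbE\,\bm\psi(\bx)\bm\psi(\bx)^\top=\bI_p$, and \eqref{eq:mercer} gives $\|\bm\psi(\bx)\|_2^2\le\kappa/\mu_p$. Let $\bm\Psi$ be the $m\times p$ matrix with rows $\bm\psi(\bx_i)^\top$, $i\in\xi$. Then $\mathbf S=\bm\Psi^\top\bm\Psi/m$ is an average of $m$ i.i.d.\ matrices with mean $\bI_p$, so
\[
\bbE\|\mathbf S-\bI_p\|_F^2\le\frac{\bbE\|\bm\psi(\bx)\|_2^4}m\le\frac{\kappa p}{m\mu_p}.
\]
By Markov's inequality, $\|\mathbf S-\bI_p\|_F\le\frac12$ except with probability $4\kappa p/(m\mu_p)$. On this event $\lambda_p(\mathbf S)\ge\frac12$. Since $\bK_{f,\xi}\succeq\mu_p\bm\Psi\bm\Psi^\top$ by \eqref{eq:mercer}, we obtain
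\[
\lambda_p\ge\mu_p\lambda_p(\bm\Psi\bm\Psi^\top)=m\mu_p\lambda_p(\mathbf S)\ge m\mu_p/2.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:rec}]
Let $\bar x_k$ be the point of $[-\delta,\delta]$ nearest to $x_k$, and put $d_k=x_k-\bar x_k$, so that $|d_k|=(|x_k|-\delta)_+$. We claim that $\alpha_1v_kd_{k-1}\ge d_{k-1}^2$. If $d_{k-1}>0$, then $\beta_kv_k\ge x_{k-1}-\delta=d_{k-1}>0$, and hence $\alpha_1v_k\ge d_{k-1}$. The case $d_{k-1}<0$ is symmetric, and the case $d_{k-1}=0$ is trivial.

Now $|d_k|\le|x_k-\bar x_{k-1}|=|d_{k-1}-\alpha_1v_k/k|$. Squaring and using the claim,
\[
k^2d_k^2\le(k^2-2k)\,d_{k-1}^2+\alpha_1^2v_k^2\le(k-1)^2d_{k-1}^2+\alpha_1^2v_k^2.
\]
Summing over $k=1,\dots,K$ gives $K^2d_K^2\le\alpha_1^2\sum_kv_k^2$.
\end{proof}

\section{Explanation on the Boundedness of the Kernel}\label{app:kappa}

The proofs do not rely on this appendix. It shows that without a condition such as $k_0(\bx,\bx)\le\kappa$, the signal variance bound cannot hold with constants determined by $\Theta$ and the eigenvalues alone.

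Let $n=m$ and $\eta=m^{-2}$, and let $\bbP$ be uniform on $[0,1]$. Keep the eigenvalues of Assumption~\ref{as:exp}, and take $\phi_j(x)=\sqrt{2/\eta}\,\sin(\pi jx/\eta)$ on $[0,\eta]$ and $\phi_j(x)=0$ elsewhere. With probability at least $1-1/m$, no input falls in $[0,\eta]$. The kernel matrix then vanishes, so
\[
g_1(\bt)=0,\qquad g_2(\bt)=\frac{\theta_2-\|\by_{[n]}\|_2^2/m}{2\theta_2^2}.
\]
Start in the interior of $\Theta$, with $\theta_2^{(0)}=\theta_2^*$ and $\theta_1^{(0)}\ne\theta_1^*$. Fix $G=1$, $\tau$, $\alpha_1$, $K$ and $\ve<\frac12$, and let $m\to\infty$. Then $\|\by_{[n]}\|_2^2/m\to\theta_2^*$ in probability. By continuity the $K$ gradients tend to zero in probability, so $\Pr(\mathcal A)\to1$. Yet $\theta_1^{(K)}=\theta_1^{(0)}$ with probability tending to one. For large fixed $K$, this contradicts \eqref{eq:main2} and its counterpart in Corollary~\ref{cor:original} if their constants do not depend on $\kappa$.

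\end{document}
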